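# Facets and Convex Hulls for the Island Energization Constraints in Black Start Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** While a power system recovers from a blackout, no island can be energized unless it holds a running generator. Patsakis, Aravena, Rajan, and Oren studied two families of valid inequalities for this requirement. They showed that certain members define facets when the network is complete and has one generator per bus. We determine the dimension of the face defined by every member of both families, for every network and placement of generators. We then introduce new valid inequalities that describe the single-period convex hull, in the original variables, whenever each block of the network is a cycle or a two-terminal series-parallel graph fed only at its terminals. This class contains all cactus networks with arbitrary generators, and all networks that are series-parallel after their generators are joined to a common root. On this class, separation takes a linear number of arithmetic operations. For simple networks with a generator at every bus, we prove that the directed cut relaxation is exact precisely on forests, and that adding our inequalities makes it exact precisely on cacti.

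*Subject classifications:* Integer Programming, Polyhedral Theory, Energy

## 1. Introduction

After a blackout, a grid is brought back in islands that grow around the few units able to start on their own. The black start allocation (BSA) problem asks where these units should be placed. Its integer programming models track the state of every bus, branch, and generator, and at each time step they require an operational generator in each island. This is the Island Energization (IE) constraint. The way it is formulated has a large effect on the bounds available in branch and bound.

Patsakis et al. (2020) use cut-set inequalities (Type I) and submodular inequalities (Type II) for this purpose. Their polyhedral results, Propositions 6–8, concern a complete network with one generator per bus. They state that the Type I inequalities for a single bus or for all buses, and the Type II inequality for all buses, define facets. Actual grids are sparse, and many buses have no generator. It is therefore natural to ask which of these inequalities define facets on a given grid, and which other inequalities are needed.

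Theorem 1 answers the first question in full, for a larger family of partition inequalities. Our main result, Theorem 2, answers the second for networks built from rings and series-parallel corridors. It replaces the branch terms of a Type II inequality by explicit bounds on the energization that a whole ring or corridor can deliver. Some restriction on the network is to be expected, since optimizing over the IE constraints is NP-hard (Patsakis et al. 2020, Proposition 2).

## 2. Literature Review

### 2.1. Island Energization Constraints

Patsakis et al. (2019) prove that the cut-set formulation of the IE constraint is as strong as the multi-commodity flow formulation and stronger than the single-commodity one. Patsakis et al. (2020) add the Type II inequalities. They also observe that the feasible points are the rooted connected subgraphs of an auxiliary graph, with variables on both nodes and edges. We use this viewpoint throughout.

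### 2.2. Tree and Connected Subgraph Polytopes

The closest complete descriptions are those of Goemans (1994) and Margot et al. (1994), for trees with node and edge variables in series-parallel graphs. Goemans and Myung (1993) relate such formulations to the directed cut relaxation. Rooted trees form one face of our polytope. Theorem 2 describes the whole polytope for every series-parallel auxiliary graph. It also covers auxiliary graphs with $K_4$ minors, such as wheels rooted at the hub, where the directed cut relaxation can fail even on the face of trees.

In the space of edges alone, Didi Biha et al. (2001) describe Steiner connected subgraph polytopes on special classes of graphs, and Didi Biha et al. (2015) describe the connected subgraph polytope of trees and cycles. Wang et al. (2017) and Rehfeldt et al. (2022) study connected node sets. Partition inequalities are classical, and the conditions in Corollary 1 resemble those of Grötschel and Monma (1990) and Chopra and Rao (1994) for fixed terminals. The rounding behind our ring inequalities is the one used for odd cycles in facility location (Cornuéjols and Thizy 1982) and for the Boolean quadric polytope (Padberg 1989). Gluing convex combinations along small separators is also a standard technique (Chvátal 1975).

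The networks of Theorem 2 have bounded treewidth. Polynomial-time optimization and compact extended formulations therefore already follow from dynamic programming (Martin et al. 1990). Our contribution is an explicit description in the variables of the BSA model.

## 3. Notation

Let $(N,E)$ be the graph of buses and branches. Parallel branches are allowed and loops are not. Let $G$ be the set of generators, and $G(S)$ the set of those at buses of $S\subseteq N$. The sets $E(S)$ and $\delta(S)$ contain the branches with two ends and with exactly one end in $S$. Put $d=|N|+|E|+|G|$. A *block* is a maximal connected subgraph that has at least one edge and no cut node. A *cactus* is a graph whose blocks are single edges or cycles.

The graph $\Gamma$ is obtained by adding a root $r$ and, for each generator at bus $i$, an edge $ri$. We assume that $\Gamma$ is connected. This loses no generality, since buses that no generator can reach are never energized and can be deleted.

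We write $y_i$ for the state of bus $i$ and $x_e$ for the state of $e\in E\cup G$, and we set $y_r=1$. Sums are abbreviated as in $y(S)=\sum_{i\in S}y_i$. The feasible region $H\subseteq\{0,1\}^d$ consists of the incidence vectors $(x,y)$ of the connected subgraphs of $\Gamma$ that contain $r$.

## 4. Strengthening the Island Energization Constraints

### 4.1. Known Formulations

The bounds, the Type I inequalities, and the Type II inequalities are:

$$0\le x_e\le y_i\le 1,\qquad i\in N,\ e\in E\cup G\text{ incident to }i, \tag{1}$$

$$x(\delta(S))+x(G(S))\ge y_n,\qquad n\in S\subseteq N, \tag{2}$$

$$x(E(S))+x(\delta(S))+x(G(S))\ge y(S),\qquad \emptyset\ne S\subseteq N. \tag{3}$$

Let $\Pi=(S_0,\dots,S_k)$ partition $N\cup\{r\}$, and choose *terminals* $n_j\in S_j$ with $n_0=r$. Let $\delta(\Pi)$ be the set of edges of $\Gamma$ between different parts. The *partition inequality* is

$$x(\delta(\Pi))\ge \sum_{j=1}^k y_{n_j}. \tag{4}$$

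Type I is the case $k=1$. Type II is the case where $S_1,\dots,S_k$ are singletons.

The *directed cut relaxation* $F_{\rm dir}\supseteq H$ consists of the points of (1) that admit values $z\ge0$ on the two orientations of each edge $e$, with sum at most $x_e$, such that the following holds. The total entering each bus $i$ equals $y_i$, and the total entering each $S\subseteq N$ is at least $\max_{n\in S}y_n$. Summing the last condition over $S_1,\dots,S_k$ shows that $F_{\rm dir}$ satisfies every inequality (4).

### 4.2. New Valid Inequalities

A bus $i$ of a subgraph $B=(N_B,E_B)$ of $(N,E)$ is an *inlet* of $B$ if some path of $\Gamma$ from $r$ to $i$ ends with an edge outside $B$. We use two kinds of *pieces*.

- A *ring* is a cycle with at least three buses.
- A *corridor* is a two-terminal series-parallel subgraph that has no inlet other than its two ends. Thus it is built from single branches by series and parallel compositions. We fix one such construction and call the graphs occurring in it *sections*.

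A *decomposition* $\mathcal B$ is a family of pieces, each designated as a ring or a corridor, whose branch sets partition $E$. Every network has one, because a single branch is a corridor.

For a section $D$ with ends $s,t$, put $P_D=y_s+y_t-\max_{v\in N_D}y_v$ and define recursively

$$(L_D,C_D)=\begin{cases}(x_e,\ x_e)&D\text{ is a branch }e,\\ (L_{D_1}+L_{D_2}-y_m,\ \ C_{D_1}+C_{D_2}-y_m)&D_1,D_2\text{ in series at bus }m,\\ (\max\{L_{D_1},L_{D_2}\},\ \ \min\{C_{D_1}+C_{D_2},P_D\})&D_1,D_2\text{ in parallel}.\end{cases} \tag{5}$$

The *corridor inequalities* are

$$C_D\ge0,\qquad L_D\le P_D,\qquad D\text{ a section of a corridor of }\mathcal B. \tag{6}$$

Next we define a *supply function* $\rho_B(S)$, which depends only on $S\cap N_B$. For a corridor with ends $s,t$, let

$$\rho_B(S)=y\big((S\cap N_B)\setminus\{s,t\}\big)+\begin{cases}C_B&\text{if }S\cap\{s,t\}\neq\emptyset,\\0&\text{otherwise.}\end{cases} \tag{7}$$

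For a ring, let $E_B[A]$ be the set of its branches with at least one end in $A$. Call $(A,W)$ a *marked pair* if $W\subseteq A\subseteq N_B$ and $W$ has exactly one bus in each component that $A$ induces in the ring. Let

$$\begin{aligned}\psi_B(A,W)&=y(N_B\setminus W)-x(E_B\setminus E_B[A])+\lfloor |W|/2\rfloor,\\ \rho_B(S)&=\min\Big\{x(E_B[S]),\ \min_{(A,W)\text{ marked},\ A\supseteq S\cap N_B}\psi_B(A,W)\Big\}.\end{aligned} \tag{8}$$

The *supply inequalities* are

$$x(G(S))+\sum_{B\in\mathcal B}\rho_B(S)\ge y(S),\qquad S\subseteq N. \tag{9}$$

The functions $P_D$, $C_D$, and $\rho_B(S)$ are minima of affine functions of $(x,y)$, and $L_D$ is a maximum of such functions. Hence (6) and (9) stand for finitely many linear inequalities, obtained by selecting one term in each minimum or maximum. Let $F(\mathcal B)$ be the polytope defined by (1), (6), and (9). If all pieces are single branches, (6) follows from (1), and (9) is the Type II family.

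The following statement is proved in appendix EC.1.

**PROPOSITION 1.** *For every network and every decomposition $\mathcal B$, $\operatorname{conv}(H)\subseteq F(\mathcal B)$.*

For an example, take a ring with buses $1,\dots,6$ and generators at $1,3,5$. The choice $S=A=W=\{2,4,6\}$ gives $y_1+y_3+y_5+1\ge y_2+y_4+y_6$. This cuts off the familiar point of $F_{\rm dir}$ with $y_2=y_4=y_6=1$ and all other entries $1/2$. On a triangle, $S=A=W=\{3\}$ gives $x(G(\{3\}))+y_1+y_2-x_{12}\ge y_3$, which has a negative branch coefficient.

### 4.3. Polyhedral Analysis: Facets

This subsection places no restriction on the network. Its proofs are in appendix EC.2.

Fix an inequality (4). Let $S_j'$ be the node set of the component of $\Gamma[S_j]$ that contains $n_j$. Let $\Gamma'$ be the component of $\Gamma[\bigcup_jS'_j]$ that contains $r$. The graphs $\Gamma[S_j']$ lying in $\Gamma'$ are the *cells*. Contracting each cell of $\Gamma'$ to a node gives a loopless multigraph $Q$.

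An *entry* of a cell is a node at which some path of $\Gamma'$ from $r$ first meets the cell. A nonterminal bus of a cell is *forced* if it lies on every path within the cell from an entry to the terminal. We count four quantities, all computable by graph searches:

- $\omega$, the number of buses and edges of $\Gamma$ outside $\Gamma'$;
- $q$, the number of blocks of $Q$;
- $b$, the total number of bridges of the cells;
- $\varphi$, the number of forced buses.

**THEOREM 1.** *Inequality (4) defines a face of $\operatorname{conv}(H)$ of dimension $d-(\omega+q+b+\varphi)$. This face is a facet if and only if $\omega+q+b+\varphi$ exceeds the number of bridges of $\Gamma$ by exactly one.*

**COROLLARY 1.** *Let $\Gamma$ be bridgeless and $k\ge1$. Then (4) defines a facet if and only if (i) every $\Gamma[S_j]$ is connected and bridgeless, (ii) $Q$ has no cut node, and (iii) for each $j\ge 1$, no bus of $S_j\setminus\{n_j\}$ separates $n_j$ from $r$ in $\Gamma$.*

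In the setting of Patsakis et al. (2020) with $|N|\ge2$, the graph $\Gamma$ is complete and bridgeless, and the conditions say that no part has exactly two nodes. So (2) defines a facet exactly when $|S|\notin\{2,|N|-1\}$, and (3) does exactly when $|S|\ne|N|-1$. For $|N|\ge3$ this includes their Propositions 6–8. It also shows that the first two of those propositions need $|N|\neq2$.

### 4.4. Polyhedral Analysis: The Convex Hull

The proofs for this subsection are in appendix EC.3.

**ASSUMPTION 1.** *Every block of $(N,E)$ is a ring or a corridor, and $\mathcal B$ is the family of blocks.*

**PROPOSITION 2.** *The blocks satisfy Assumption 1 if $(N,E)$ is a cactus, with any placement of generators, or if $\Gamma$ has no $K_4$ minor.*

**THEOREM 2.** *Under Assumption 1, $\operatorname{conv}(H)=F(\mathcal B)$.*

Adding the equation $x(E\cup G)=y(N)$ then describes the polytope of subtrees of $\Gamma$ containing $r$, since these are the points of $H$ at which (3) is tight for $S=N$.

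**COROLLARY 2.** *Under Assumption 1, given the blocks and sections, the separation problem for $\operatorname{conv}(H)$ can be solved with $O(d)$ arithmetic operations.*

Our last result keeps a generator at every bus, as Patsakis et al. (2020) do, and determines when each formulation is exact.

**PROPOSITION 3.** *Let $(N,E)$ be simple, with at least one generator at every bus.*

*(a) If $(N,E)$ is a forest, (1) and (3) describe $\operatorname{conv}(H)$. Otherwise even $F_{\rm dir}$ is strictly larger than $\operatorname{conv}(H)$.*

*(b) The intersection of $F_{\rm dir}$ with all the polytopes $F(\mathcal B)$ equals $\operatorname{conv}(H)$ if and only if $(N,E)$ is a cactus.*

## 5. Conclusions and Future Research

We characterized the facet-defining Type I and Type II inequalities on every network. We also described the convex hull of the IE constraints when all blocks are rings or corridors. On more heavily meshed grids the new inequalities remain valid for any choice of branch-disjoint rings and corridors, but they need not give the hull.

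Our results concern one time step, and we have not tested the inequalities computationally. Choosing good decompositions of meshed grids, describing blocks with several cycles and three or more inlets, and coupling consecutive time steps are natural next problems.

# Proofs of Statements

Each result is restated before its proof. We identify a convex combination of binary vectors with a random vector having that mean. Probability spaces are nonatomic, so events can be subdivided freely.

## EC.1. Proof of Proposition 1.

The *ports* of a ring are all its buses, and the ports of a corridor are its two ends. A *local state* of a piece $B$ is a binary vector $(x,y,\sigma)$, with $\sigma\le y$ indexed by $N_B$, such that $(x,y)$ is a subgraph of $B$ in which every component contains a port $i$ with $\sigma_i=0$. An energized port with $\sigma_i=0$ is a *source*. The value $\sigma_i=1$ means that the piece supplies bus $i$.

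Let $R_B$ be the polytope of vectors $(x,y,\sigma)$ that satisfy (1) on $B$, satisfy (6) if $B$ is a corridor, and satisfy

$$0\le\sigma\le y,\qquad \sigma(S)\le\rho_B(S)\quad(S\subseteq N_B). \tag{EC.1}$$

**PROPOSITION EC.1.** *Every local state of $B$ lies in $R_B$.*

*Proof.* Let $K$ be the subgraph of the state.

Suppose that $B$ is a corridor, and let $D$ be a section with ends $s,t$. An interior bus of $D$ is not a port and meets no branch of $B$ outside $D$. Hence every component of $K\cap D$ contains $s$ or $t$, which gives $P_D=\min\{y_s,y_t\}$.

Let $\chi_D\le P_D$ be the indicator that $K\cap D$ joins $s$ to $t$. In a series composition, an energized middle bus is joined to an end, so $\chi_D=\chi_{D_1}+\chi_{D_2}-y_m$. In a parallel composition, $\chi_D=\max\{\chi_{D_1},\chi_{D_2}\}=\min\{\chi_{D_1}+\chi_{D_2},P_D\}$. By induction $L_D=C_D=\chi_D$, and (6) follows. If an end of $B$ has $\sigma=1$, it is joined to the other end, which has $\sigma=0$. So the two ends have total $\sigma$ at most $C_B$, and (EC.1) follows.

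Suppose that $B$ is a ring. Root a spanning tree of each component of $K$ at a source. Assigning to each bus with $\sigma_i=1$ its parent branch gives $\sigma(S)\le x(E_B[S])$. It remains to show $\sigma(A)\le\psi_B(A,W)$ for each marked pair. With $\gamma=y-\sigma$, this reads

$$\gamma(A)+\big[y(N_B\setminus A)-x(E_B\setminus E_B[A])\big]\ge y(W)-\lfloor|W|/2\rfloor. \tag{EC.2}$$

For $A=\emptyset$ it follows from (1). Otherwise the bracket is the number $c$ of components of $K-A$. Each energized bus of $W$ either has a source in its component of $A$, or is joined to a component of $K-A$ adjacent to that component of $A$. A component of $K-A$ is adjacent to at most two components of $A$. Hence $y(W)\le\gamma(A)+2c$, and

$$\gamma(A)+c\ge\lceil y(W)/2\rceil\ge y(W)-\lfloor|W|/2\rfloor.\qquad\square$$

**PROPOSITION 1.** *For every network and every decomposition $\mathcal B$, $\operatorname{conv}(H)\subseteq F(\mathcal B)$.*

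*Proof.* Take a point of $H$ and a spanning tree of its subgraph $K$, rooted at $r$. Set $\sigma_i^B=1$ if bus $i$ is energized and its parent edge lies in $B$, and set $\sigma^B_i=0$ otherwise. In each component of $K\cap B$, a bus of least depth has its parent edge outside $B$. It is therefore an inlet, hence a port, and we obtain a local state of $B$.

Proposition EC.1 gives (6). Every energized bus has a parent edge, so $y(S)\le x(G(S))+\sum_B\sigma^B(S\cap N_B)$. Together with (EC.1), this gives (9). $\square$

## EC.2. Proofs of Statements of Section 4.3.

### EC.2.1. Proof of Theorem 1.

**THEOREM 1.** *Inequality (4) defines a face of $\operatorname{conv}(H)$ of dimension $d-(\omega+q+b+\varphi)$. This face is a facet if and only if $\omega+q+b+\varphi$ exceeds the number of bridges of $\Gamma$ by exactly one.*

*Proof.* We allow $k=0$. Let $K$ be a feasible subgraph, and let $c_j$ be the number of components of $K\cap\Gamma[S_j]$. Contracting these components leaves a connected graph, so

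$$x(\delta(\Pi))\ge\sum_{j\ge0}c_j-1\ge\sum_{j\ge1}y_{n_j}.$$

Equality holds exactly when each nonempty $K\cap\Gamma[S_j]$ is connected and contains $n_j$, and the edges of $K$ in $\delta(\Pi)$ form a tree on these subgraphs. We call such a $K$ *tight*. A tight subgraph lies in $\Gamma'$, so $\omega$ coordinates vanish on the face. We delete them.

Root $Q$ at the cell of $r$. The *top* of a block of $Q$ is its node nearest the root. Tight subgraphs satisfy the following equations.

1. For each block of $Q$, the sum of $x$ over its edges equals the sum of $y_{n_j}$ over its nodes other than the top. Indeed, in a rooted subtree of $Q$, the parent edge of a node lies in the unique block that contains that node and has a different top.
2. For each bridge $e$ of a cell, $x_e=y_v$, where $v$ is the end of $e$ farther from the terminal in the cell.
3. For each forced bus $v$ of cell $j$, $y_v=y_{n_j}$. Indeed, if $K$ meets the cell, it contains an entry and joins that entry to $n_j$ within the cell.

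These $q+b+\varphi$ equations are linearly independent. Those of the first two kinds have disjoint nonempty sets of edge variables. Those of the third kind have no edge variables and involve distinct nonterminal buses.

Now take any equation satisfied by all tight subgraphs. It is homogeneous, because $K=\{r\}$ is tight. Subtract multiples of the equations of kinds 2, 3, and 1, in this order. We can then assume that its coefficients vanish on the bridges of cells, on the forced buses, and on one edge of each block of $Q$. We show that all its coefficients vanish.

*Edges of cells.* A spanning tree of $Q$ together with all the cells is tight. It remains tight when a non-bridge edge of a cell is removed. So all edges of cells have coefficient zero.

*Nonterminal buses.* Let $v$ be a nonterminal bus of cell $j$ that is not forced. Delete $v$ from the cell, and let $T$ be the component containing $n_j$. Then $T$ contains an entry. If $j\ne0$, there is consequently a path of $Q$ from the root to cell $j$ whose last edge ends in $T$. This path, the earlier cells on it, and $T$ form a tight subgraph. If $j=0$, then $T$ itself is tight. In both cases, adding $v$ and an edge from $v$ to $T$ preserves tightness. So $v$ has coefficient zero.

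*Edges of $Q$ and terminals.* Every rooted subtree of $Q$, together with its cells, is tight. Two edges of one block lie on a common cycle, so there are two spanning trees that differ only by exchanging them. Their coefficients are therefore equal, and hence zero. Growing a spanning tree one leaf at a time now shows that the terminals have coefficient zero.

This proves the dimension formula. For $k=0$ it says that $\dim\operatorname{conv}(H)$ is $d$ minus the number of bridges of $\Gamma$. The facet criterion follows. $\square$

### EC.2.2. Proof of Corollary 1.

**COROLLARY 1.** *Let $\Gamma$ be bridgeless and $k\ge1$. Then (4) defines a facet if and only if (i) every $\Gamma[S_j]$ is connected and bridgeless, (ii) $Q$ has no cut node, and (iii) for each $j\ge 1$, no bus of $S_j\setminus\{n_j\}$ separates $n_j$ from $r$ in $\Gamma$.*

*Proof.* The criterion is $\omega+q+b+\varphi=1$. If $\omega>0$, some bus and an incident edge lie outside $\Gamma'$, so $\omega\ge2$. We have $\omega=0$ exactly when all parts are connected, and then $q\ge1$. So the criterion amounts to (i), (ii), and $\varphi=0$.

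Assume (i) and (ii). The root cell has no forced bus. In any other cell, every end of an edge of $\delta(\Pi)$ is an entry, by (ii). A path from $r$ to $n_j$ thus finishes with a path within the cell from an entry, so a forced bus separates $n_j$ from $r$. For a bus that is not forced, the previous proof constructs a feasible subgraph that contains $n_j$ and avoids it. Hence $\varphi=0$ is equivalent to (iii). $\square$

## EC.3. Proofs of Statements of Section 4.4.

### EC.3.1. Proof of Proposition 2.

**PROPOSITION 2.** *The blocks satisfy Assumption 1 if $(N,E)$ is a cactus, with any placement of generators, or if $\Gamma$ has no $K_4$ minor.*

*Proof.* A block of a cactus is a ring or has two buses, and a block with two buses is a corridor.

Suppose that $\Gamma$ has no $K_4$ minor, and let $B$ be a block of $(N,E)$. No path of $(N,E\setminus E_B)$ joins two buses of $B$. So each inlet is reached from $r$ by a path that meets $B$ only at that inlet. It follows that $B$, with one extra node adjacent to all its inlets, is a minor of $\Gamma$.

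Any three nodes of a 2-connected graph lie in three disjoint, pairwise adjacent connected sets. To see this, take a cycle through the first two. If it contains the third, split it into three paths. Otherwise join the third node to the cycle by two paths sharing only that node, and split the cycle into two paths, each holding one attachment point and one of the first two nodes. Three inlets would therefore give a $K_4$ minor.

If $B$ has two inlets, call them $s,t$. If it has one, call it $s$ and let $t$ be a neighbor in $B$. In both cases $B$ plus a new edge $st$ has no cut node and no $K_4$ minor. By the theorem of Duffin (1965), deleting an edge $st$ from such a graph leaves a two-terminal series-parallel graph with ends $s,t$. So $B$ is a corridor. $\square$

### EC.3.2. The Local Hull of a Corridor.

**PROPOSITION EC.2.** *For a corridor $B$, every point of $R_B$ is a convex combination of local states.*

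*Proof.* Fix a point of $R_B$. For a section composed of $D_1,D_2$, we write $L,C,P$ for its values and $L_i,C_i,P_i$ for those of $D_i$.

First, $L\le C\le P$ for every section. This holds for a branch by (1). In a parallel composition it follows by induction from $C_i\ge0$ and $L\le P$. In a series composition it follows by induction from $P_1+P_2-y_m\le P$, which holds because $m$ lies in both parts.

For a section with ends $s,t$, call $p$ *admissible* if $\max\{0,y_s+y_t-1,L\}\le p\le P$. We prove the following claim by induction.

*Claim.* For every admissible $p$ there is a random subgraph of the section with mean $(x,y)$ such that every component contains an end, both ends are present with probability $p$, and the ends are joined with probability at least $\min\{p,C\}$.

*Single branch.* Since $P=\min\{y_s,y_t\}$, we can choose the ends with marginals $y_s,y_t$ and joint probability $p$. Include the branch on a subevent of probability $x_e\le p$.

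*Parallel composition.* The value $p$ is admissible for both parts. Couple their random subgraphs so that the ends agree. On the event that both ends are present, let the two joining events overlap as little as possible. Their union has probability at least $\min\{p,C_1+C_2\}$.

*Series composition.* Let $D_1$ have ends $s,m$, and let $D_2$ have ends $m,t$. Put $c=\min\{p,C\}\ge0$. Since $L\le c\le C$, there are $c_i\in[L_i,C_i]$ with $c_1+c_2-y_m=c$. Both are at most $y_m$, so both are nonnegative. Set

$$p_1=\max\{c_1,\ p+y_m-y_t\},\qquad p_2=\max\{c_2,\ p+y_m-y_s\}.$$

We have $p_1\ge\max\{0,L_1\}$ and $p_1\ge y_s+y_m-1$. Also $c_1\le P_1$ and $p+y_m-y_t\le P+y_m-y_t\le P_1$. So $p_1$ is admissible for $D_1$, and likewise $p_2$ is admissible for $D_2$. Moreover, $\bar p=p_1+p_2-y_m$ is at most $p$. The four cases of this inequality follow from $c\le p$, $c_1\le y_s$, $c_2\le y_t$, and $p\le y_s+y_t-y_m$.

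Couple the random subgraphs for $p_1$ and $p_2$ so that they agree at $m$. Identify the event that $m$ is present with $[0,y_m]$. On this interval, arrange that $s$ is present exactly on $[0,p_1]$ and is joined to $m$ on $[0,c_1]$. Arrange that $t$ is present exactly on $[y_m-p_2,y_m]$ and is joined to $m$ on $[y_m-c_2,y_m]$. Since $c_1+c_2=y_m+c$, the bus $m$ is joined to an end whenever it is present, and $s$ is joined to $t$ with probability at least $c$. All of $s,m,t$ are present with probability $\bar p$.

On the complementary event, the presence of $s$ and of $t$ have probabilities $y_s-p_1$ and $y_t-p_2$. We can make them overlap in probability $p-\bar p$, because

$$\max\{0,\ y_s+y_t-1-\bar p\}\le p-\bar p\le\min\{y_s-p_1,\ y_t-p_2\}.$$

The upper bounds follow from the definitions of $p_2$ and $p_1$. This proves the claim.

Apply the claim to $B$ with the admissible value $p=P_B$. The ends are joined with probability at least $C_B\ge\sigma_s+\sigma_t$. Mark $s$ and $t$ as supplied on disjoint subevents of this event, of probabilities $\sigma_s$ and $\sigma_t$. Mark each interior bus $i$ as supplied on a subevent of its presence, of probability $\sigma_i$. Every outcome is a local state. $\square$

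### EC.3.3. The Local Hull of a Ring.

**PROPOSITION EC.3.** *For a ring $B$, every point of $R_B$ is a convex combination of local states.*

*Proof.* Number the buses $1,\dots,\ell$ cyclically, and let branch $i$ join $i$ and $i+1$. We use the coordinates $(x,y,\gamma)$ with $\gamma=y-\sigma$. Let $Z$ be the vector with all buses and branches energized and no source. Steps 1–4 write the point as a convex combination of local states and $Z$. Step 5 removes $Z$.

**Step 1: A circulation.** We have $\sigma(S)\le x(E_B[S])$ for all $S$. By the max-flow min-cut theorem on the bipartite graph of branches and buses, there are $\alpha_i,\beta_i\ge0$ with

$$\alpha_i+\beta_i=\sigma_i,\qquad \beta_i+\alpha_{i+1}\le x_i.$$

Subtract $\min_i\beta_i$ from every $\beta_i$ and add it to every $\alpha_i$. After renumbering, $\beta_\ell=0$.

Build a network with three directed *rails* running around the ring: $\mathsf O$ (off), $\mathsf U$ (unfed), and $\mathsf F$ (fed). There are $4\ell$ junctions. Each has one node on each rail and one arc, its *rung*, between two of these nodes. The three rail arcs from one junction to the next form a *position*. For $i=1,\dots,\ell$ in turn, use these four junctions.

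| Rung | Value | Values $(o,u,f)$ at the next position | Position belongs to |
|---|---|---|---|
| $\mathsf O\to\mathsf U$ | $y_i-x_{i-1}$ | $(1-y_i,\ y_i-\alpha_i,\ \alpha_i)$ | bus $i$ |
| $\mathsf U\to\mathsf F$ (*source rung*) | $\gamma_i$ | $(1-y_i,\ \beta_i,\ y_i-\beta_i)$ | bus $i$ |
| $\mathsf F\to\mathsf O$ | $y_i-x_i$ | $(1-x_i,\ \beta_i,\ x_i-\beta_i)$ | branch $i$ |
| $\mathsf F\to\mathsf U$ | $x_i-\beta_i-\alpha_{i+1}$ | $(1-x_i,\ x_i-\alpha_{i+1},\ \alpha_{i+1})$ | branch $i$ |

The values are nonnegative and form a circulation. At a position $\tau$, put $h_\tau=u_\tau+f_\tau=1-o_\tau$. This equals $y_i$ at bus $i$ and $x_i$ at branch $i$.

A *strand* is a directed cycle that goes around exactly once. It energizes the buses and branches at which it is not on $\mathsf O$, and it has a source wherever it uses a source rung. The order of the rungs ensures that an energized branch has energized ends. Every excursion from $\mathsf O$ enters $\mathsf U$ and returns from $\mathsf F$, so it uses a source rung. Hence a strand gives a local state or $Z$. We show that the circulation is a convex combination of strands.

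**Step 2: A coloring.** Cut the network open at the second position of bus $\ell$. Its values are $(1-\lambda,0,\lambda)$, where $\lambda=y_\ell$. We obtain an acyclic network with positions $0,\dots,4\ell$, the first and last being copies of the cut position. Treat the values as capacities.

Suppose that $\lambda$ units can flow from the initial node of $\mathsf F$ to its final node. The unused capacities then form a flow of $1-\lambda$ units between the ends of $\mathsf O$. Path decompositions of these two flows give the required strands.

Suppose instead that no such flow exists. We derive a contradiction. There is a set of *red* nodes, containing the initial node of $\mathsf F$ but not the final one, whose outgoing capacity $\kappa$ is less than $\lambda$. Color the other nodes blue. Without increasing $\kappa$, we can assume that $(\mathsf O,\mathsf U,\mathsf F)$ start as (blue, red, red) and finish as (red, blue, blue).

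Call an arc *cut* if its ends differ in color, and let the *cost* be the total value of the cut arcs. By conservation, the capacity entering the red set is $\kappa-(2\lambda-1)$. So the cost is $2\kappa-2\lambda+1<1$.

A cut rail arc is a *switch*. Subdivide the positions so that the switches occur one at a time, which does not change the cost. Among such colorings with the stated end colors and cost below one, choose one with the fewest switches. We use two facts.

- **(F1)** The total value on red rails goes from $\lambda$ to $1-\lambda$. Over any interval it changes by at most the cost incurred there. In particular, the three rails never all have the same color, since passing through $0$ or $1$ would cost at least one.
- **(F2)** The stretch of a rail between two consecutive switches has an uncut entering arc and an uncut leaving arc. Indeed, its inflow equals its outflow. If all its entering arcs or all its leaving arcs were cut, recoloring it would remove two switches without increasing the cost.

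**Step 3: Windows.** A *window* is a maximal interval on which $\mathsf U$ and $\mathsf F$ differ in color. By (F1), outside the windows $\mathsf O$ differs from both and does not switch.

Within a window, $\mathsf O$ switches at most once. Otherwise, between two consecutive switches it would differ throughout from $\mathsf U$ or throughout from $\mathsf F$. All leaving arcs, or all entering arcs, of that stretch would then be cut, contrary to (F2).

If $\mathsf O$ did not switch in a window, then by (F1) the same rail would open and close the window. Source rungs are the only rungs that leave $\mathsf U$ or enter $\mathsf F$, and inside a window they are cut. This again contradicts (F2).

So $\mathsf O$ switches exactly once in each window. By (F1), the switches come in the order $\mathsf U,\mathsf O,\mathsf F$ or in the order $\mathsf F,\mathsf O,\mathsf U$. Each window reverses all three colors, so the number $k$ of windows is odd.

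Let $s\le v\le t$ be the positions of the three switches of a window. Write $\gamma[s,t]$ for the total value of the source rungs between positions $s$ and $t$. The order $\mathsf F,\mathsf O,\mathsf U$ is impossible, because its cost is at least

$$(f_s+\gamma[s,v])+o_v+(\gamma[v,t]+u_t)\ge f_v+o_v+u_v=1.$$

So the order is $\mathsf U,\mathsf O,\mathsf F$. The cut rungs are those meeting $\mathsf F$ between $s$ and $v$, and those meeting $\mathsf U$ between $v$ and $t$. By conservation, the cost of the window, including its three switches, is

$$\begin{aligned}&u_s+(2\gamma[s,v]+f_s-f_v)+o_v+(2\gamma[v,t]+u_t-u_v)+f_t\\&\qquad=1+h_s+h_t-2h_v+2\gamma[s,t].\end{aligned} \tag{EC.3}$$

The red totals just before and just after the window are either $h_s$ and $1-h_t$, or $1-h_s$ and $h_t$. In both cases (F1) shows that the cost outside this window is at least $|h_s-h_t|$. Since the total cost is below one, (EC.3) gives $h_v>\max\{h_s,h_t\}$.

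The maximum of $h$ on $[s,t]$ is therefore attained only strictly inside the interval. By (1), it is attained at a bus. So some bus $w$ has both its positions strictly between $s$ and $t$ and satisfies $y_w\ge h_v$.

**Step 4: A violated inequality.** Write $s_j,v_j,t_j,w_j$ for these objects in window $j$. Let *gap* $j$ be the closed interval of positions from $t_j$ to $s_{j+1}$. The last gap runs from $t_k$ through the cut position to $s_1$.

Every gap contains a position of a bus. For the last gap, the cut position is one. For $j<k$, apply (F2) to the stretch of $\mathsf F$ from $t_j$ to $t_{j+1}$. It has an uncut entering source rung, and this rung must lie in gap $j$.

Let $J_j$ be the set of buses with a position in gap $j$, and let $A$ consist of all remaining buses. The sets $J_j$ are nonempty intervals of the ring, separated by the buses $w_j$. Hence $A$ and $W=\{w_1,\dots,w_k\}$ form a marked pair, and $\gamma(A)\le\sum_j\gamma[s_j,t_j]$.

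In a gap, the cut rungs are those meeting $\mathsf O$, so its cost is the total variation of $h$. Adding $h_{t_j}+h_{s_{j+1}}$ to the cost of gap $j$ gives $2\phi_j$, where $\phi_j$ is $h_{t_j}$ plus the sum of the increases of $h$ in the gap. The increases have the form $y_i-x_{i-1}$. Thus $\phi_j$ is $y(J_j)$ minus the sum of $x$ over the branches inside $J_j$, and

$$\sum_j\phi_j=y(N_B\setminus A)-x(E_B\setminus E_B[A]).$$

Summing the costs of all windows and gaps, we obtain

$$1>k+2\Big(\gamma(A)+y(N_B\setminus A)-x(E_B\setminus E_B[A])-y(W)\Big).$$

Since $k=|W|$ is odd, this contradicts (EC.2), which holds on $R_B$. So the decomposition into strands exists.

**Step 5: Removing $Z$.** Choose a convex combination of local states and $Z$ in which the weight $\zeta$ of $Z$ is smallest. Suppose that $\zeta>0$.

Suppose that a state $K$ of positive weight has two sources $i,j$. They divide the ring into two paths. Form one state from the whole first path, the source $i$, and the part of $K$ strictly inside the second path, with its sources. Form another symmetrically from the second path and the source $j$. Both are local states, and their sum is $K+Z$. This exchange lowers $\zeta$, a contradiction.

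Thus every nonempty local state of positive weight has exactly one source and is connected. These states have total weight $\gamma(N_B)$. Inequality (EC.2) with $A=N_B$ gives $\gamma(N_B)\ge y_v$ for every bus $v$. Since $\zeta>0$, such states exist, and no bus belongs to all of them.

Take a minimal subfamily $K_1,\dots,K_m$ without a common bus, so that $m\ge2$. For each $j$, choose a bus $a_j$ that lies in every member except $K_j$. Index the family so that $a_1,\dots,a_m$ are in cyclic order. Each $K_j$ is a path. The buses and branches missing from it form an interval that contains $a_j$ and lies strictly between $a_{j-1}$ and $a_{j+1}$.

Between $a_j$ and $a_{j+1}$, every bus is missing from $K_j$ or from $K_{j+1}$. Each missing interval begins and ends with a branch. So the two intervals overlap there in a nonempty interval $O_j$, which also begins and ends with a branch.

Let $K_j'$ be the ring minus $O_j$, with the source of $K_j$. It is a path containing $K_j$, so it is a local state. Elements of $\bigcup_jO_j$ are missing from exactly two of $K_1,\dots,K_m$, and all other elements are missing from exactly one. Therefore

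$$K_1+\dots+K_m+Z=K_1'+\dots+K_m'+0,$$

where $0$ is the empty state. This exchange also lowers $\zeta$. Hence $\zeta=0$. $\square$

### EC.3.4. Proof of Theorem 2.

**THEOREM 2.** *Under Assumption 1, $\operatorname{conv}(H)=F(\mathcal B)$.*

*Proof.* Proposition 1 gives one inclusion. Fix $(x,y)\in F(\mathcal B)$. Each $\rho_B$ is nondecreasing in $S$ and has $\rho_B(\emptyset)=0$. For a corridor this uses $C_B\ge0$. For a ring it uses $\psi_B\ge0$, which follows from (1) by charging each branch to its clockwise end. Since the pieces are blocks, the incidence graph between buses and pieces is a forest.

*Distributing the supply.* We claim that whenever real numbers $\pi_i$ satisfy $\pi(S)\le\sum_B\rho_B(S)$ for all $S$, there are real vectors $\sigma^B$ with

$$\sigma^B(A)\le\rho_B(A)\quad(A\subseteq N_B),\qquad \sum_{B:\,i\in N_B}\sigma^B_i\ge\pi_i\quad(i\in N). \tag{EC.4}$$

We use induction on the number of pieces. With no pieces, the hypothesis gives $\pi\le0$. Otherwise there are a piece $B$ and a bus $m\in N_B$ such that no other bus of $B$ lies in another piece. Set $\sigma_i^B=\pi_i$ for $i\neq m$, and

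$$\sigma^B_m=\min_{m\in A\subseteq N_B}\{\rho_B(A)-\pi(A\setminus\{m\})\}, \tag{EC.5}$$

with minimizer $A^*$. The inequalities for $B$ hold by definition if $m\in A$, and by hypothesis otherwise. Delete $B$ and the buses $N_B\setminus\{m\}$, and subtract $\sigma^B_m$ from $\pi_m$. The hypothesis persists: for a remaining set $S$ that contains $m$, apply the old hypothesis to $S\cup A^*$. This proves the claim.

By (9), the claim applies to $\pi_i=y_i-x(G(\{i\}))$. Raising negative entries of $\sigma^B$ to zero preserves (EC.4), by monotonicity of $\rho_B$. Lowering entries above $y_i$ to $y_i$ then preserves it as well, since $\pi_i\le y_i$. Now $(x,y,\sigma^B)$, restricted to $B$, lies in $R_B$. By Propositions EC.2 and EC.3, it is the mean of a random local state.

*Gluing.* For a bus $i$, the numbers $x_g$ with $g\in G(\{i\})$ and the numbers $\sigma_i^B$ are each at most $y_i$, and their sum is at least $y_i$. Lay consecutive intervals of these lengths around a circle of length $y_i$, which represents the event that $i$ is energized. This gives a random binary vector with the prescribed means. In it, $i$ is energized exactly when one of its generators is on or some piece supplies it.

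This random vector and the random local state of a piece $B$ containing $i$ share only the pair $(y_i,\sigma_i^B)$. The pair takes values in $\{(0,0),(1,0),(1,1)\}$, so its mean determines its distribution. We can therefore sample outward along the incidence forest, conditioning at each step on the shared pair. The result is a random subgraph of $\Gamma$ with mean $(x,y)$.

Suppose that some outcome has an island with no energized generator, and take a bus $i_0$ in it. Some piece $B_0$ supplies $i_0$. The component of $i_0$ in the local state of $B_0$ has a source $i_1\ne i_0$. This bus lies in the same island, so it is supplied by a piece $B_1\ne B_0$. Continuing gives an infinite walk $i_0,B_0,i_1,B_1,\dots$ that never backtracks. No such walk exists in a finite forest. Hence every outcome lies in $H$. $\square$

### EC.3.5. Proof of Corollary 2.

**COROLLARY 2.** *Under Assumption 1, given the blocks and sections, the separation problem for $\operatorname{conv}(H)$ can be solved with $O(d)$ arithmetic operations.*

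*Proof.* Check (1), and check (6) by evaluating (5). Then eliminate the pieces as in the previous proof. At each step compute (EC.5), and also the minimum of $\rho_B(A)-\pi(A)$ over $A\subseteq N_B\setminus\{m\}$.

If the latter minimum is negative, or if some $\pi_i>0$ remains at the end, we have a set that violates the current hypothesis. Undo the eliminations, adding the stored set $A^*$ whenever the current set contains the corresponding bus $m$. This yields a set that violates (9), and the stored minimizing terms give a violated linear inequality. Otherwise we obtain vectors satisfying (EC.4), which imply all of (9).

For a corridor, both minima follow directly from (7). For a ring, we must minimize a term of (8) minus $\pi(S)$, with the membership of $m$ in $S$ prescribed. Scan the ring, labeling each bus by its membership in the sets $S,A,W$ of (8). The objective is a sum of terms for buses and adjacent pairs, plus one for every second bus of $W$.

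It suffices to remember the first and current labels, the parity of the number of marks, and whether the first and current runs of $A$ coincide and are marked. This dynamic program has a bounded number of states, so it uses $O(|N_B|)$ operations. $\square$

### EC.3.6. Proof of Proposition 3.

**PROPOSITION 3.** *Let $(N,E)$ be simple, with at least one generator at every bus. (a) If $(N,E)$ is a forest, (1) and (3) describe $\operatorname{conv}(H)$. Otherwise even $F_{\rm dir}$ is strictly larger than $\operatorname{conv}(H)$. (b) The intersection of $F_{\rm dir}$ with all the polytopes $F(\mathcal B)$ equals $\operatorname{conv}(H)$ if and only if $(N,E)$ is a cactus.*

*Proof.* Exactness on forests and cacti follows from Proposition 2 and Theorem 2.

For the converse in (a), let $\Theta$ be a cycle. For the converse in (b), let $\Theta$ consist of three internally disjoint paths with common ends. Such a subgraph exists in any block that is neither a branch nor a cycle. Let $a$ be a bus of largest degree in $\Theta$, and note that $\Theta-a$ is connected.

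Let $X'$ energize $\Theta$ and one generator at each bus of $\Theta-a$. Let $X''$ energize only the bus $a$. Consider the point $X=(X'+X'')/2$.

This point lies in $F_{\rm dir}$: put $z=1/2$ on the chosen generator edges, directed away from $r$, and on two branches of $\Theta$ directed into $a$.

Suppose that $X$ were the mean of a random point of $H$. The equalities $x_e=y_i$ on $\Theta-a$ would hold in every outcome. So $\Theta-a$ would be entirely de-energized with probability $1/2$. In those outcomes $a$ is an island with no energized generator, a contradiction. This proves (a).

For (b), take any decomposition $\mathcal B$. Every bus of a piece is an inlet, so all corridors are single branches and $X$ satisfies (6). At $X$, the quantity $y(S)-x(G(S))$ is $1$ if $a\in S$ and $0$ otherwise. So we need only check (9) for sets $S$ containing $a$.

The three branches of $\Theta$ at $a$ belong to at least two pieces. On each such piece $B$, the restriction of $X'$ with only $a$ supplied is a local state. So is the restriction of $X''$ with no bus supplied. Proposition EC.1, applied to their average, gives $\rho_B(S)\ge1/2$. All other supply terms are nonnegative, so (9) holds. Thus $X\in F(\mathcal B)$ for every $\mathcal B$, which proves (b). $\square$
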